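# Solving Constraint Problems of Bounded Width in Almost Linear Time, with Polynomial Dependence on the Domain Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one deterministic algorithm that solves a binary constraint satisfaction problem with $e$ constraints over $d$ values in time $e^{1+o(1)}d^{O(1)}$, provided that its relations, together with the singleton relations, form a language of bounded width. The language is part of the input, no polymorphism has to be supplied, and the exponent of $d$ is an absolute constant. On $n$ variables, path consistency decides the same problems in time $O(n^3d^3)$ and singleton arc consistency in time $O(ned^3)$. Our algorithm adds to arc consistency the detection of cycles of implications between subsets of the domains. The main point is that at most $d^4$ of the $2^d$ subsets of a domain are needed, and that they can be found in time polynomial in $d$.

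## 1 Introduction

A constraint propagation algorithm computes a common fixpoint of functions that remove values or tuples. Apt [1] derived `AC-3`, `PC-2`, `DAC` and `DPC` from this description, and showed that commutativity and semi-commutativity make certain applications of the functions superfluous. For path consistency, however, there are $\Theta(n^3)$ functions on $n$ variables. Both `PC-2` and the single pass of `DPC` apply that many, however sparse the problem is. This raises the question of how much of the work is needed for the problems that path consistency solves.

These problems are well understood. A *language* is a finite set of relations on a finite set $D$. It has *bounded width* if some fixed level of local consistency decides all constraint satisfaction problems (CSPs) built from it. We say that a CSP has *bounded width with constants* if its relations, together with all $\{a\}$ for $a\in D$, form a language of bounded width. This holds, for example, if all its relations are closed under one majority operation, one near-unanimity operation of any arity, or one semilattice operation. We prove the following.

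**Main Theorem.** *There is a deterministic algorithm that takes a CSP with $e$ unary and binary constraints, given as tables over a set of $d$ values, and runs in time $e^{1+o(1)}d^{O(1)}$. It determines whether the CSP has bounded width with constants. If so, it finds a solution or correctly reports that there is none.*

For constraints of arity at most $r$ and the same assumption, the solving time becomes $e^{1+o(1)}d^{O(r)}$. The algorithm does not compute the path consistent closure. It forms only $n\log n\cdot d^{O(1)}$ compositions of binary relations.

Barto and Kozik [5] and Bulatov (see [9]) characterized bounded width, and path consistency is known to suffice for the binary CSPs in question [3]. It takes time $O(n^3d^3)$ [12]. Kozik [17] showed that singleton arc consistency suffices as well. With the algorithm of Bessiere and Debruyne [7] this gives $O(ned^3)$, the best published bound that we know for the whole class. For majority-closed constraints, Kong, Li and Sioutis [16] use a variant of `DPC`. Our polynomial in $d$ has a high degree, so the Main Theorem improves on $O(ned^3)$ once $n$ exceeds a fixed power of $d$.

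Strong components of implication graphs were used for 2-SAT by Aspvall, Plass and Tarjan [2]. For general domains, the graph whose nodes pair a variable with a subset of its domain underlies the weak Prague instances of Barto and Kozik [6]. Yoshida [21] uses such a graph in a domain reduction algorithm for a fixed language, recomputing the components after each reduction. Recomputation can be avoided with the incremental data structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [11]. The harder obstacle is that the graph has $2^d$ nodes for each variable.

We overcome it with *stable sets*, a notion due to Brady [8]. He also showed that a consistency condition on these sets guarantees a solution. There may still be exponentially many stable sets. We show that a violation of the condition is always visible on $d^4$ sets per domain, defined from the stable hulls of pairs of values. We then construct stable sets whose hulls can be computed in polynomial time. The construction draws on Bulatov's semilattice edges [9] and Zhuk's strong subalgebras [22]. It replaces absorption, which asks for the existence of a term, by closure rules that can be applied directly.

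The paper has the following plan. Section 2 presents a generic algorithm, in which the tracked subsets are a parameter. Section 3 treats stable sets axiomatically, and Section 4 derives from them the subsets to be tracked. Sections 5 and 6 construct the stable sets. Section 7 computes their hulls and proves the Main Theorem, and Section 8 lists open questions. Three published results, stated as Facts 1–3, are used without proof.

## 2 A Generic Cycle Propagation Algorithm

We consider CSPs with $n\ge2$ variables over a set $D$ of $d\geq 2$ values. Every variable occurs in a constraint, so $n\le 2e$. After intersecting constraints with the same variables, we may assume that each variable $x$ has one unary constraint $D_x$, its *domain*, and that each pair of distinct variables has at most one binary constraint. Time is measured on a word RAM.

For binary relations $L,M$ we write $L\cdot M$ for the composition and $L^T$ for the transpose. We put
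$$A+L:=\{b\mid (a,b)\in L\text{ for some }a\in A\}.$$

Fix some idempotent operations on $D$. A relation is *invariant* if it is closed under them, and a nonempty invariant set is a *subuniverse*. Singletons are subuniverses. Relations defined from invariant ones by conjunction and existential quantification are invariant. A subuniverse of a product is *subdirect* if it projects onto every factor. In Sections 2–4 all domains and constraints are assumed invariant.

A *step* from $x$ to $y$ is the relation $R\cap(D_x\times D_y)$, where $R$ is a constraint on $x,y$ or the transpose of one on $y,x$. A CSP with nonempty domains is *arc consistent* if every step from $x$ to $y$ is subdirect in $D_x\times D_y$.

Let $\mathcal H$ assign to every subuniverse $C$ of $D$ a family $\mathcal H(C)$ of at most $k$ subsets of $C$. These subsets need not be invariant.

**Definition 1.** The *implication graph* of a CSP has the nodes $(x,X)$ with $X\in\mathcal H(D_x)$. It has an arc from $(x,X)$ to $(y,Y)$ if $X+L\subseteq Y$ for a step $L$ from $x$ to $y$. The CSP is *$\mathcal H$-separated* if no strong component contains two different nodes of the same variable. □

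The algorithm below maintains a graph $G$ that only grows, so nodes and arcs that belong to earlier domains are retained. A *link* from $(x,X)$ to $(y,Y)$ is an invariant relation $L$ such that $X+L\subseteq Y$ and $(\sigma(x),\sigma(y))\in L$ for every solution $\sigma$. The composition of a link from $u$ to $v$ with a link from $v$ to $w$ is a link from $u$ to $w$.

Each arc of $G$ carries a link, and each strong component has a root. For each node $v$ we keep a link $In(v)$ from its root to $v$ and a link $Out(v)$ from $v$ to its root. Inserting an arc that is already present has no effect.

**Generic Cycle Propagation Algorithm (`GCP`)**

```
G := the empty graph;
W := the set of binary constraints;
while W ≠ ∅ and no domain is empty do
    choose R ∈ W; suppose R is on x, y;
    W := W − {R};
    L := R ∩ (D_x × D_y);
    replace D_x and D_y by the two projections of L;
    if L ≠ ∅ then
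        for X ∈ H(D_x), Y ∈ H(D_y) do
            if X + L ⊆ Y   then insert (x,X) → (y,Y) with link L   fi;
            if Y + L^T ⊆ X then insert (y,Y) → (x,X) with link L^T fi
        od
    fi;
    for each ordered pair u, v of nodes of one variable z
        that have just entered a common strong component do
        D_z := {a ∈ D_z | (a,a) ∈ Out(u)·In(v)}
    od;
    add to W the constraints on all variables whose domain
        changed in this iteration
od
```

**Theorem 1 (`GCP`).**

(i) *The algorithm preserves the set of solutions, and the domains remain invariant.*

(ii) *If it stops with nonempty domains, then the resulting CSP is arc consistent and $\mathcal H$-separated.*

(iii) *It can be implemented with at most $nd$ evaluations of $\mathcal H$ and further time $e^{1+o(1)}(dk)^{O(1)}$. It forms $n\log n\cdot(dk)^{O(1)}$ compositions.*

For (iii) we need the following result.

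**Fact 1** ([11, Theorem 1.8]). *There is a deterministic algorithm that explicitly maintains the strong components of a directed graph under $m$ arc insertions, in total time $m^{1+o(1)}$.*

**Proof of Theorem 1.** (i) Projections of constraints remove no solution. If $u$ and $v$ are nodes of $z$, then every solution satisfies $(\sigma(z),\sigma(z))\in Out(u)\cdot In(v)$. In both cases the new domain is defined from invariant relations.

(ii) Consider the last iteration that chose a given constraint. Its two domains did not change in that iteration or later. So its steps are subdirect, and their arcs for the final domains are in $G$. Thus $G$ contains the final implication graph.

Suppose that $u=(z,X)$ and $v=(z,Y)$ lie in one strong component of $G$. Since $X+(Out(u)\cdot In(v))\subseteq Y$, all values in $X-Y$ were removed from $D_z$. By symmetry so were those in $Y-X$. If $X$ and $Y$ are subsets of the final $D_z$, then $X=Y$.

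(iii) A domain takes at most $d$ nonempty values. So each constraint is chosen $O(d)$ times, each variable has at most $dk$ nodes, and $G$ has $m\le 2e(dk)^2$ arcs. By Fact 1 its components are maintained within the stated time.

It remains to maintain the links. A new node is its own root, and both its links are the equality relation. When components merge, we keep the root and the links of one with the most nodes. Call the nodes of the other merged components *small*.

Each small node can be reached from the largest component by a path whose remaining nodes are all small. A search that scans only the arcs incident to small nodes finds a forest of such paths. For an arc $u\to v$ of this forest with link $L$, we set $In(v):=In(u)\cdot L$. The links $Out$ are computed symmetrically. Every newly united pair of nodes includes a small node, so we find the required pairs by scanning the other nodes of its variable.

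Whenever a node is small, the size of its component at least doubles. This happens $O(\log(ndk))$ times per node. The searches therefore scan $O(m\log(ndk))$ arcs and form $O(ndk\log(ndk))$ compositions. The domain reductions need at most $n(dk)^2$ further compositions. □

## 3 Stable Sets

We next describe a property that guarantees a solution. The notions in this section and Theorem 2 are essentially those of Brady [8]. We give proofs from the axioms that our construction will satisfy.

**Definition 2.** A *stability system* declares, for each subuniverse $C$ of $D$, certain subuniverses of $C$ to be *stable in $C$*, subject to the following conditions.

- **S1.** $C$ is stable in $C$. If $A$ is stable in $B$ and $B$ is stable in $C$, then $A$ is stable in $C$.
- **S2.** If some sets stable in $C$ intersect pairwise, then their intersection is nonempty and stable in $C$.
- **S3.** If $L$ is subdirect in $C\times C'$ and $A$ is stable in $C$, then $A+L$ is stable in $C'$.
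- **S4.** Some singleton is stable in $C$. □

We call $a$ a *stable value* of $C$ if $\{a\}$ is stable in $C$. By S1 and S4, every set stable in $C$ contains a stable value of $C$.

A *walk* is a possibly empty sequence of consecutive steps. We write $A+p$ for the image of $A$ along the walk $p$, $A-p$ for its image along the reversed walk, and $p+q$ for concatenation. In an arc consistent CSP, images of stable sets are stable.

**Definition 3.** A *conflict* at a variable $x$ consists of disjoint sets $A,B$ stable in $D_x$ and walks $p,q$ from $x$ to $x$ such that
$$A+p=B,\qquad B+q=A .$$
A CSP is *stably consistent* if it is arc consistent and has no conflict. A *stable reduction* replaces each $D_x$ by a set $D'_x$ stable in $D_x$ in such a way that the result is arc consistent. □

**Lemma 1 (Reduction).** *A stable reduction of a stably consistent CSP is stably consistent.*

**Proof.** Write $+'$ for images in the reduced CSP. Let $A$ be stable in $D'_x$ and let $p$ lead from $x$ to $y$. We claim that every stable value $c$ of $D_y$ in $(A+p)\cap D'_y$ belongs to $A+'p$.

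This is clear for the empty walk. Let $p=p_0+L$, where $L$ is a step from $z$ to $y$. The stable sets $A+p_0$, $\{c\}-L$ and $D'_z$ intersect pairwise. The first two meet because $c\in A+p$, and each meets the third because the reduced CSP is arc consistent. By S2 they share a stable value $c_0$. By induction $c_0\in A+'p_0$, so $c\in A+'p$.

Suppose now that $A,B,p,q$ is a conflict at $x$ in the reduced CSP. The sets $A+j(p+q)$ increase with $j$, so they equal a fixed set $\tilde A$ for all large $j$. Put $\tilde B:=\tilde A+p$. Then $\tilde B+q=\tilde A$. The original CSP has no conflict, so $\tilde A$ meets $\tilde B$. Both sets meet $D'_x$, so the three share a stable value $c$. By the claim, $c\in A+'j(p+q)=A$ and $c\in A+'(j(p+q)+p)=B$, a contradiction. □

**Theorem 2 (Solution).** *A stably consistent CSP has a solution that gives each $x$ a stable value of $D_x$.*

**Proof.** An arc consistent CSP with singleton domains has a solution. So by Lemma 1 and S1 it suffices to find a proper stable reduction when some domain is not a singleton.

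Consider the pairs $(x,A)$ with $A$ stable in $D_x$. Call a set of such pairs *compatible* if $A+p$ meets $B$ for all its members $(x,A),(y,B)$ and all walks $p$ from $x$ to $y$. Note that $A+p$ meets $B$ iff $A$ meets $B-p$.

On the pairs with $A\ne D_x$, which exist by S4, draw an arc from $(x,A)$ to $(y,A+L)$ for each step $L$ from $x$ to $y$ with $A+L\neq D_y$. Let $\Sigma$ be a strong component with no outgoing arc. Take $(x,A),(y,B)\in\Sigma$ and a walk $p$ from $x$ to $y$. Either $A+p=D_y$, or $(y,A+p)\in\Sigma$. In the latter case $A+p$ meets $B$ because there is no conflict. So $\Sigma$ is compatible.

Extend $\Sigma$ to a maximal compatible set $\Sigma^*$. By maximality it contains every $(x,D_x)$ and is closed under taking images along steps. It is also closed under intersection. Indeed, let $(x,A),(x,A')\in\Sigma^*$ and $E:=A\cap A'$. For $(y,B)\in\Sigma^*$ and a walk $p$ from $x$ to $y$, the sets $A$, $A'$ and $B-p$ intersect pairwise, so $E+p$ meets $B$. In particular, if $p$ returns to $x$, then $E+p$ meets both $A$ and $A'$, and hence meets $E$. So $(x,E)\in\Sigma^*$.

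Thus $\Sigma^*$ has a least set $D'_x$ at each $x$, and $D'_y\subseteq D'_x+L$ for every step $L$ from $x$ to $y$. These sets form a stable reduction. It is proper because $\Sigma\subseteq\Sigma^*$. □

For nonempty $X\subseteq C$, let $\mathrm{hull}_C(X)$ be the least set stable in $C$ that contains $X$. It exists by S1 and S2. A stability system is *effective* if hulls can be computed in time $d^{O(1)}$.

**Lemma 2 (Search).** *For an effective stability system, a solution of a stably consistent CSP can be found in time $e\cdot d^{O(1)}$.*

**Proof.** Take the variables in turn. For the current variable $x$, compute the stable values of its current domain. For each such value $a$, start a run of `AC-3` [19] that propagates the change $D_x:=\{a\}$. Interleave these runs instruction by instruction. Adopt the result of the first one that finishes with nonempty domains, and undo the others.

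Some run succeeds, by Theorem 2. By S2 and S3 every successful run yields a stable reduction. By Lemma 1 the CSP remains stably consistent, so we end with a solution.

The adopted run costs $d^{O(1)}$, plus $d^{O(1)}$ times the degree of $y$ for each change of a domain $D_y$. These changes are permanent, so all adopted runs together cost $e\cdot d^{O(1)}$. For the interleaving we keep $d$ copies of the domains, each with a list of its changes. The other runs, their undoing and the copying of adopted changes then add a factor $O(d)$. □

## 4 Shadows

We now choose $\mathcal H$ so that `GCP` removes all conflicts. The stable sets along a conflict will be replaced by larger sets, each described by four values. The words "gate" and "shadow" are borrowed from abstract convexity (see [20] for background).

**Definition 4.** Let $A$ be stable in $C$ and let $b\in C$. A *gate of $A$ for $b$* is an element of $A$ that lies in every stable set that contains $b$ and meets $A$. For $b,c\in C$, the *shadow* of $c$ from $b$ is
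$$H_C(b,c):=\{z\in C\mid c\in\mathrm{hull}_C(\{b,z\})\}.$$
We let $\mathcal H(C)$ consist of all sets $H_C(b,c)\cap H_C(b',c')$. □

Thus $|\mathcal H(C)|\le d^4$. Gates always exist: the set $A$ and the stable sets that contain $b$ and meet $A$ intersect pairwise, so S2 applies. Fix one gate $c$ for each $C,A,b$, and write $H_C[A,b]$ for $H_C(b,c)$.

**Lemma 3 (Shadow).** *Let $A$ be stable in $C$ and let $b\in C$.*

(i) *$A\subseteq H_C[A,b]$.*

(ii) *If $B$ is stable in $C$, contains $b$ and is disjoint from $A$, then $B$ is disjoint from $H_C[A,b]$.*

(iii) *If $L$ is subdirect in $C\times C'$ and $(b,b')\in L$, then*
$$H_C[A,b]+L\subseteq H_{C'}[A+L,b'].$$

**Proof.** Let $c$ be the chosen gate of $A$ for $b$.

(i) For $z\in A$, the hull of $\{b,z\}$ contains $b$ and meets $A$. So it contains $c$.

(ii) For $z\in B$, this hull lies inside $B$. So it does not contain $c$.

(iii) Let $z\in H_C[A,b]$ and $(z,z')\in L$. Put $K:=\mathrm{hull}_{C'}(\{b',z'\})$. The set $K+L^T$ is stable in $C$ and contains $b$ and $z$, so it contains $c$. As $c\in A$, the set $K$ meets $A+L$. It also contains $b'$, so it contains the chosen gate of $A+L$ for $b'$. This says that $z'\in H_{C'}[A+L,b']$. □

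**Theorem 3 (Detection).** *For this choice of $\mathcal H$, every arc consistent and $\mathcal H$-separated CSP is stably consistent.*

**Proof.** Suppose that $A,B,p,q$ is a conflict at $x$. Both walks are nonempty. For each step of $p+q$, fix a map that sends each value at its end to a compatible value at its start. Composing these maps gives $\beta:D_x\to D_x$. Choose $N\ge1$ with $\beta^{2N}=\beta^N$.

Let the walk $N(p+q)$ have the steps $L_1,\dots,L_m$ and visit the variables $y_0,\dots,y_m$. Let $A_i$ be the image of $A$ after $i$ steps. So $A_0=A_m=A$ and $A_\ell=B$, where $\ell$ is the length of $p$.

Choose $b_m\in B$ and put $b'_m:=\beta^N(b_m)$. Follow the fixed maps backwards from these two values to define $b_i$ and $b'_i$ for all $i<m$. By the choice of $N$ we have $b_0=b'_0=b'_m$. Put
$$X_i:=H_{D_{y_i}}[A_i,b_i]\cap H_{D_{y_i}}[A_i,b'_i]\in\mathcal H(D_{y_i}).$$

By Lemma 3(iii), $X_{i-1}+L_i\subseteq X_i$ for all $i$. Moreover $X_m\subseteq H_{D_x}[A,b'_m]=X_0$, so $X_m+L_1\subseteq X_1$. Hence the nodes $(y_1,X_1),\dots,(y_m,X_m)$ lie in one strong component of the implication graph.

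Among them are $(x,X_\ell)$ and $(x,X_m)$. By Lemma 3(i), $B\subseteq X_\ell$, and by Lemma 3(ii), $B\cap X_m=\emptyset$. So these two nodes differ, a contradiction. □

It remains to obtain an effective stability system from the input.

## 5 From Constraints to Algebras

A CSP is *$(2,3)$-minimal* if any three variables occur together in a constraint, and any two constraints have the same projection on every set of at most two common variables. This property can be established in polynomial time. For binary CSPs, doing so amounts to enforcing arc and path consistency.

**Fact 2** ([6, Theorem 3.7]; see also [3, 5, 18]). *For a language that contains all singletons, the following are equivalent.*

(a) *It has bounded width.*

(b) *Every CSP over it has a solution if its constraints remain nonempty when $(2,3)$-minimality is established.*

(c) *Its relations are closed under idempotent operations $g,h$ that satisfy*
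$$\begin{aligned}&g(y,x,x)=g(x,y,x)=g(x,x,y)\\ &\quad=h(y,x,x,x)=h(x,y,x,x)=h(x,x,y,x)=h(x,x,x,y).\end{aligned}\tag{1}$$

We write $\mathrm{Sg}(X)$ for the subuniverse generated by $X$. An operation *joins $a$ to $b$* if it maps to $b$ every tuple over $\{a,b\}$ in which $b$ occurs. The next lemma uses the method of [15, 18].

**Lemma 4 (Terms).** *Let $g,h$ be idempotent operations on $D$ that satisfy (1). Suppose that a binary term $t$ of $(D;g,h)$ joins $a$ to $b$, where $a=b$ is allowed. Then there are a binary term $f$ and, for each $m\ge3$, an $m$-ary term $w_m$ that joins $a$ to $b$ and satisfies*
$$w_m(x,\dots,x,y,x,\dots,x)=f(x,y)\tag{2}$$
*for every position of $y$.*

**Proof.** Let $J_m$ be the set of $m$-ary term operations that join $a$ to $b$. It contains an iterate of $t$. By idempotence it is closed under pointwise application of $g$ and $h$.

For $w\in J_m$, let $w^i(x,y)$ be $w$ with $y$ in position $i$ and $x$ elsewhere. The relation $Q_m:=\{(w^1,\dots,w^m)\mid w\in J_m\}$ on the finite set $J_2$ is nonempty, symmetric and closed under $g,h$. All binary projections of all $Q_m$ with $m\geq3$ coincide. To pass from $J_m$ to $J_3$, identify the last $m-2$ variables. To pass back, substitute for the third variable an iterate of $t$ in $m-2$ variables.

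Take $N\geq 3$ variables and impose $Q_m$ on every set of $m\ge3$ of them. This CSP is $(2,3)$-minimal, so it has a solution by Fact 2. At least $N/|J_2|$ variables get the same value $f$. Thus $(f,\dots,f)\in Q_m$ for $3\le m\le N/|J_2|$. Since $J_2$ is finite and $N$ is arbitrary, one $f$ works for all $m$. □

Write $a\to b$ if $g$ and $h$ both join $a$ to $b$. In that case $(b,b)\in\mathrm{Sg}\{(a,b),(b,a)\}$. Following Brady [8], call an algebra *prepared* if the converse holds:
$$(b,b)\in\mathrm{Sg}\{(a,b),(b,a)\}\quad\text{implies}\quad a\to b.\tag{3}$$

**Lemma 5 (Preparation).** *In time $e\cdot d^{O(1)}$ one can decide whether a CSP with unary and binary constraints has bounded width with constants. If it does, one can find in the same time idempotent operations $g,h$ that satisfy (1), preserve its relations, and make $(D;g,h)$ prepared.*

**Proof.** We use the indicator problem [14], as in the known tests for bounded width [3, 10]. Its variables are the entries of the tables of $g$ and $h$, identified as (1) requires. Singleton constraints express idempotence. For each input relation and each choice of three or four of its tuples, a constraint says that their image is in the relation. There are $O(ed^8)$ constraints. After intersecting those on the same variables, the problem has size $d^{O(1)}$.

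Suppose that the input has bounded width with constants. By Fact 2 the indicator problem is solvable, and $(2,3)$-minimality decides its solvability under any additional singleton constraints. For each ordered pair $a\ne b$ in turn, require $a\to b$ if the problem remains solvable with this requirement. Then fix the remaining entries one at a time. Finally, check that a solution has been obtained. For any other input this check fails, since the indicator problem has no solution.

To verify (3), let $a\ne b$ satisfy its premise in the resulting algebra. Then a binary term joins $a$ to $b$. Lemma 4 gives terms $w_3,w_4$ that satisfy (1) and join $a$ to $b$. They preserve the input relations.

These terms also meet every accepted requirement $a'\to b'$. Indeed, on $\{a',b'\}$ ordered by $a'<b'$, each term is the maximum of a nonempty set of its variables, and (2) forces this set to contain all of them. So the requirement $a\to b$ was accepted when it was tried. □

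From now on $(D;g,h)$ is prepared. An *algebra* means a homomorphic image of a subalgebra of a finite power of $(D;g,h)$. We fix terms $f,w_3,w_4,\dots$ that satisfy (2), using Lemma 4 with $a=b$. The following minimality argument is taken from Zhuk's treatment of central subuniverses [22].

**Lemma 6 (Exchange).** *Let $X$ be a nonempty subset and $U$ a subuniverse of an algebra. Choose $u\in U$ with $|\mathrm{Sg}(X\cup\{u\})|$ least, and put*
$$T(X,u):=\mathrm{Sg}\big((\{u\}\times X)\cup(X\times\{u\})\big).$$
*If $T(X,u)$ meets $U\times U$, then it contains $(u,u)$.*

**Proof.** By minimality, $u\in \mathrm{Sg}(X\cup\{v\})$ for every $v\in U\cap\mathrm{Sg}(X\cup\{u\})$. Let $(v,v')\in T(X,u)\cap U^2$. Write $u=t(v,x_1,\dots,x_j)$ with $x_i\in X$. Applying $t$ to $(v,v')$ and the pairs $(x_i,u)$ gives a pair $(u,v'')\in T(X,u)$ with $v''\in U$. Now write $u=t'(v'',x'_1,\dots,x'_l)$ with $x'_i\in X$. Applying $t'$ to $(u,v'')$ and the pairs $(u,x'_i)$ gives $(u,u)$. □

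We use the notation $T(X,u)$ for arbitrary $u$. Let $\mathrm{Max}(C)$ be the union of the strong components of $(C,\to)$ that have no outgoing arc. Homomorphisms preserve $\to$.

**Lemma 7 (Edges).** *Every algebra is prepared. If $\pi:C\to C'$ is a surjective homomorphism and $\pi(a)\to b'$, then $a\to b$ for some $b\in\pi^{-1}(b')$. Moreover, $\pi(\mathrm{Max}(C))=\mathrm{Max}(C')$.*

**Proof.** Property (3) passes coordinatewise to subalgebras of powers. Suppose that $C$ is prepared and $(b',b')\in T(\{\pi(a)\},b')$. For each $u$ in $U:=\pi^{-1}(b')$, the relation $T(\{a\},u)$ meets $U^2$. Lemma 6 and (3) give $b\in U$ with $a\to b$. Hence $\pi(a)\to b'$, so $C'$ is prepared. This proves the first two claims.

Paths can thus be both projected and lifted, which gives $\pi(\mathrm{Max}(C))\subseteq\mathrm{Max}(C')$. Conversely, let $\pi(a)\in\mathrm{Max}(C')$. Follow a path from $a$ to some $b\in\mathrm{Max}(C)$. Then lift a path from $\pi(b)$ back to $\pi(a)$, starting at $b$. It ends in $\mathrm{Max}(C)$. □

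## 6 Strong Subuniverses

Stable sets will be reached by chains of elementary reductions of three kinds. The scheme follows [8, 22], with definitions chosen so that the reductions can be found efficiently.

**Definition 5.** Let $B$ be a subuniverse of an algebra $C$.

- $B$ is *central* if, for all $c\in C$, $(c,c)\in T(B,c)$ implies $c\in B$.
- $B$ is *dominant* if $\mathrm{Max}(\mathrm{Sg}\{b,c\})\subseteq B$ for all $b\in B$ and $c\in C$. It is *large* if it contains a dominant subuniverse of $C$.
- An algebra is *primitive* if it is simple, has at least two elements, and has no proper central or dominant subuniverse.
- $B$ is a *fibre* if $B=\pi^{-1}(s)$ for a homomorphism $\pi$ from $C$ onto a primitive algebra.
- $B$ is *strong* if it is central, large, or a fibre. □

Zhuk's central subuniverses are also required to be absorbing. We omit that requirement, and Lemma 10 shows that we can afford to.

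**Lemma 8 (Closure).**

(i) *Central and dominant subuniverses keep their kind under images and preimages along surjective homomorphisms. If such a subuniverse meets a subalgebra $C'$, then the intersection is of the same kind in $C'$.*

(ii) *Both kinds are closed under $\to$. Every dominant subuniverse of $C$ contains $\mathrm{Max}(C)$.*

(iii) *A subuniverse $B$ of $C$ is dominant if $\mathrm{Sg}\{(b,c),(c,b)\}$ meets $B^2$ for all $b\in B$ and $c\in C$.*

**Proof.** (i) The claims about intersections and about preimages of central subuniverses follow from the definitions. For dominant subuniverses, apply Lemma 7 to the subalgebras $\mathrm{Sg}\{b,c\}$. Finally, let $B$ be central and $(c',c')\in T(\pi(B),c')$. Lemma 6 with $X=B$ and $U=\pi^{-1}(c')$ gives $u\in U$ with $(u,u)\in T(B,u)$. So $u\in B$ and $c'\in\pi(B)$.

(ii) If $b\in B$ and $b\to c$, then $(c,c)\in T(B,c)$ and $\mathrm{Max}(\mathrm{Sg}\{b,c\})=\{c\}$. This gives closure. If $B$ is dominant, then every $c\in C$ has a path into $B$. For $c\in\mathrm{Max}(C)$ there is also a path back, so $c\in B$.

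(iii) If $b\to c$, then $\mathrm{Sg}\{(b,c),(c,b)\}=\{(b,c),(c,b),(c,c)\}$. So $B$ is closed under $\to$. Let $C'$ be a subalgebra that meets $B$, and let $c'\in\mathrm{Max}(C')$. Lemma 6 with $X=\{c'\}$ and $U=B\cap C'$, together with (3), gives $u\in U$ with $c'\to u$. There is a path back to $c'$, so $c'\in B$. □

The next lemma is a form of the absorption theorem; compare [4, 5, 22]. The *centre* of a relation $R\subseteq C\times S$ is $\{c\mid\{c\}\times S\subseteq R\}$. It is invariant if $R$ is.

**Lemma 9 (Primitive Algebras).** *Let $S,S_1,S_2,\dots$ be primitive.*

(i) *A subdirect $R\subseteq C\times S$ is the graph of a homomorphism $C\to S$ or has a nonempty centre. A nonempty centre is central in $C$.*

(ii) *A subdirect $R\subseteq S_1\times S_2$ is the full product or the graph of an isomorphism.*

(iii) *A subuniverse of $S_1\times\dots\times S_m$, $m\geq2$, whose binary projections are all full is full.*

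(iv) *In (i), a nonempty centre is also dominant.*

**Proof.** (i) Suppose that the centre $Z$ is nonempty, and let $(c,c)\in T(Z,c)$. There are a term $t$ and tuples $\bar z,\bar z'$ over $Z$ with
$$t(c,\dots,c,\bar z)=c=t(\bar z',c,\dots,c),$$
where the arguments are split into the same two blocks on both sides. Put $B:=\{c\}+R$ and $t_0(x,y):=t(x,\dots,x,y,\dots,y)$. Then $t_0(B,S)\subseteq B$ and $t_0(S,B)\subseteq B$. By Lemma 8(iii), $B$ is dominant. So $B=S$ and $c\in Z$. Thus $Z$ is central. In particular:

$(*)$ A subdirect relation in $S\times S$ with a nonempty centre is full.

Next we show:

$(**)$ If every two elements of $S$ have a common $R$-neighbour, then the centre is nonempty.

We prove by induction that any $m$ elements $s_1,\dots,s_m$ have a common neighbour. For $m\ge3$, consider the pairs $(s,s')$ such that $s,s',s_3,\dots,s_m$ have one. They form an invariant relation, which contains $\{s_3\}\times S$ and $S\times\{s_3\}$ by the induction hypothesis. By $(*)$ it is full.

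Now let $Q$ consist of the pairs in $S^2$ with a common $R$-neighbour. It is invariant, reflexive and symmetric. If it is equality, then $R$ is the graph of a homomorphism. Otherwise its transitive closure is $S^2$, because $S$ is simple. If $Q\ne S^2$, then repeated squaring gives a symmetric subdirect $Q'\ne S^2$ with $Q'\cdot Q'=S^2$. This contradicts $(**)$ and $(*)$ applied to $Q'$. So $Q=S^2$, and $(**)$ applies to $R$.

(ii) A nonempty centre equals $S_1$, and a homomorphism from $S_1$ onto $S_2$ is injective. Now use (i).

(iii) Let $m=3$ and call the relation $R$. Fixing one coordinate gives a subdirect binary relation, which we call a section. If $S_1\times S_2\times\{s\}\subseteq R$, then no section at an element of $S_1$ is a bijection, so $R$ is full by (ii). By symmetry we may assume that all sections are isomorphisms.

Take $(a,b,c)\in R$. As $\{a\}$ is not central, (3) gives $a'\ne a$ with $a\to a'$. The section at $b$ gives $(a',b,c')\in R$ with $c\to c'\ne c$. The section at $a$ gives $(a,b',c')\in R$ with $b\to b'\ne b$. Applying $g$ to these two tuples, with one of them repeated, yields $(a',b',c')\in R$. So the section at $a'$ is not a bijection, a contradiction.

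For $m>3$, all projections on $m-1$ coordinates are full by induction. Fix the coordinates $4,\dots,m$ arbitrarily and apply the ternary case.

(iv) Let $b\in Z$, $c\in C$, $Q:=\mathrm{Sg}\{(b,c),(c,b)\}$ and $m:=|S|$. The relation
$$Q':=\bigcup_{(u,v)\in Q}(\{u\}+R)^m\times(\{v\}+R)^m$$
is invariant. For $s\in\{c\}+R$ it contains $S^m\times\{s\}^m$ and $\{s\}^m\times S^m$. So its binary projections are subdirect and are not bijections. By (ii) and (iii), $Q'$ is full. A tuple that lists all of $S$ in both halves shows that $Q$ meets $Z^2$. Now apply Lemma 8(iii). □

We turn to the Helly property. The proof starts with Zhuk's doubling of relations [22]. Since absorption is not available, we use the doubling a second time, to make the witnessing tuples almost constant.

**Lemma 10 (Three Centres).** *Three pairwise intersecting central subuniverses $B_1,B_2,B_3$ of an algebra $C$ have a common element.*

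**Proof.** An *obstruction* of arity $m$ consists of a subuniverse $R$ of $C^m$, sets $E_1,\dots,E_m\in\{B_1,B_2,B_3\}$ and *witnesses* $t_1,\dots,t_m\in R$ such that
$$t_i[j]\in E_j\ \text{ for } i\ne j,\qquad R\cap(E_1\times\dots\times E_m)=\emptyset .$$
Suppose that the lemma fails. Then the diagonal of $C^3$ gives an obstruction of arity 3. The *rank* of coordinate $j$ is $|\mathrm{Sg}(E_j\cup\{t_j[j]\})|$. We use two constructions, each of which preserves the ranks of the coordinates that it keeps.

To *delete* coordinate $j$, keep the tuples whose $j$-th entry is in $E_j$, erase that entry, and discard the witness $t_j$.

To *double at* $j$, consider the subuniverse
$$U_j:=\{t[j]\mid t\in R,\ t[i]\in E_i\text{ for all }i\ne j\},$$
which is disjoint from $E_j$. If necessary, first replace $t_j$ so that $u:=t_j[j]$ minimizes $|\mathrm{Sg}(E_j\cup\{u\})|$ over $U_j$. As $E_j$ is central, Lemma 6 shows that $T(E_j,u)$ misses $U_j^2$. Write $t^-$ for $t$ without its $j$-th entry. Then
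$$\{(t^-,t'^-)\mid t,t'\in R,\ (t[j],t'[j])\in T(E_j,u)\}$$
is an obstruction of arity $2m-2$. Its witnesses are $(t_i^-,t_j^-)$ and $(t_j^-,t_i^-)$ for $i\ne j$.

Let $\rho$ be the least rank of a coordinate in any obstruction of arity at least 3. Doubling such an obstruction at a coordinate of rank $\rho$ needs no replacement of a witness.

Start with an obstruction of arity at least 3 in which rank $\rho$ occurs. Double at a coordinate of larger rank if there is one, and at any coordinate otherwise. This increases the number of coordinates of rank $\rho$. By repeating it and then deleting the other coordinates, we obtain obstructions of arbitrarily large arity in which all ranks equal $\rho$.

Call coordinate $j$ *uniform* if $t_i[j]$ is the same for all $i\ne j$. In one of these obstructions, double at a nonuniform coordinate $j$ and delete all coordinates of the second copy except one, say $l$. The arity is again $m$, and the witnesses are
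$$(t_i^-,t_j[l])\ \text{ for } i\ne j,\qquad (t_j^-,t_l[l]).$$
The new coordinate is uniform and has rank $\rho$. The entries of the witnesses in the other coordinates are unchanged. After at most $m$ such rounds, all coordinates are uniform.

A uniform coordinate $j$ is described by the set $E_j$, its common entry and the entry $t_j[j]$. There are finitely many such descriptions. By the pigeonhole principle and deletion, there are a central subuniverse $B$ and elements $a\in B$, $b\in C$ such that
$$R_m:=\mathrm{Sg}\{(b,a,\dots,a),(a,b,a,\dots,a),\dots,(a,\dots,a,b)\}\subseteq C^m$$
misses $B^m$ for infinitely many $m$.

Let $U$ be the set of $u$ such that $(u,\dots,u)\in R_m$ for all sufficiently large $m$. By (2) it contains $f(a,b)$. It is a subuniverse, and it is disjoint from $B$.

Take any $u\in U$. If $l$ is large, then for every $m\geq l$ the relation $R_m$ contains each tuple with $u$ in $l$ positions and $a$ elsewhere. To see this, take a term that produces the constant tuple in $R_l$, and apply it to the $l$ corresponding generators of $R_m$.

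For large $m$, split the coordinates into three large blocks. Apply $w_3$ to the three tuples with $u$ on exactly one block and $a$ elsewhere. This shows that $f(a,u)\in U$. The three tuples with $u$ on exactly two blocks show that $f(u,a)\in U$. Hence
$$(f(a,u),f(u,a))\in T(B,u)\cap U^2 .$$
This holds for every $u\in U$. By Lemma 6, some $u\in U$ has $(u,u)\in T(B,u)$. Then $u\in B$, a contradiction. □

**Lemma 11 (Strong Subuniverses).**

(i) *Images and preimages of strong subuniverses along surjective homomorphisms are strong.*

(ii) *If $B,B'$ are strong in $C$ and intersect, then $B\cap B'$ is strong in $B$.*

(iii) *Three pairwise intersecting strong subuniverses have a common element.*

(iv) *An algebra with at least two elements has a proper strong subuniverse.*

**Proof.** (i) The preimage of a fibre is a fibre. By Lemma 8(i), only the image of a fibre $\pi^{-1}(s)$ under a surjection $\varphi$ remains. Apply Lemma 9(i) and (iv) to $\{(\varphi(c),\pi(c))\mid c\in C\}$. The image is a fibre in the first case of Lemma 9(i), and contains the dominant centre in the second.

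Two consequences will be used below. First, a homomorphism onto a primitive algebra $S$ maps a strong subuniverse onto $S$ or onto a singleton. Second, a dominant subuniverse $N$ meets every strong one. For central and large subuniverses this follows from Lemma 8(ii). For a fibre it holds because $N$ maps onto $S$.

(ii) If $B'$ is central, use Lemma 8(i). If $B'$ contains a dominant $N$, then $N\cap B$ is nonempty and dominant in $B$, so $B\cap B'$ is large in $B$. If $B'=\pi^{-1}(s)$, then either $\pi(B)=S$ and $B\cap B'$ is a fibre of $B$, or $\pi(B)=\{s\}$ and $B\cap B'=B$.

(iii) Call the sets $B_1,B_2,B_3$. If $B_3$ is large, then $B_1\cap B_3$ is large in $B_1$. So it meets $B_1\cap B_2$, which is strong in $B_1$. If all three are central, use Lemma 10.

We may therefore assume that none is large and that $B_3=\pi^{-1}(s)$ is a fibre. If $B_1$ or $B_2$ is contained in $B_3$, we are done. So let $\pi(B_1)=\pi(B_2)=S$. If $B_2$ is central, then $B_1\cap B_2$ is central in $B_1$, so it maps onto $S$ and meets $B_3$. The case of central $B_1$ is symmetric.

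If all three are fibres, consider the image of $C$ in the product of the three primitive algebras. If a binary projection is a bijection, then two of the fibres coincide, since they intersect. Otherwise the image is full by Lemma 9(ii) and (iii).

(iv) If there is no proper central or dominant subuniverse, then the quotient by a maximal proper congruence is primitive, by Lemma 8(i). Its fibres are proper. □

Call $B$ *stable in $C$* if there is a chain $C=B_0\supseteq B_1\supseteq\dots\supseteq B_m=B$ in which each set is strong in the preceding one.

**Theorem 4 (Stability).** *This defines a stability system. Moreover, if $B,B'$ are stable in $C$ and intersect, then $B\cap B'$ is stable in $B$.*

**Proof.** S1 is immediate, and S4 follows from Lemma 11(iv). By Lemma 11(i), applied along a chain, stability is preserved by images and preimages along surjective homomorphisms. Applying this to the two projections of the algebra $L$ gives S3.

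Consider three pairwise intersecting stable sets, with chains $(B_i)$, $(B'_j)$ and $(B''_l)$. Put $X_{ijl}:=B_i\cap B'_j\cap B''_l$. We show by induction on $i+j+l$ that $X_{ijl}$ is nonempty, and that it is strong in each set obtained by lowering one positive index by one.

If some index is zero, then $X_{ijl}$ is nonempty by assumption. Otherwise, by induction, the sets $X_{i,j-1,l-1}$, $X_{i-1,j,l-1}$ and $X_{i-1,j-1,l}$ are strong in $X_{i-1,j-1,l-1}$ and intersect pairwise. Lemma 11(iii) gives $X_{ijl}\ne\emptyset$.

Now let $i>0$. If $j=l=0$, then $X_{ijl}$ is strong in $X_{i-1,j,l}$ by the choice of the chain. If, say, $j>0$, apply Lemma 11(ii) to $X_{i-1,j,l}$ and $X_{i,j-1,l}$, which are strong in $X_{i-1,j-1,l}$. The other indices are symmetric.

This proves the last claim of the theorem, and S2 for up to three sets. For a larger family, intersect one member with each of the others. The resulting smaller family again intersects pairwise, so induction applies. □

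## 7 A Uniform Algorithm for Bounded Width

To find the fibres we use one more known result.

**Fact 3** ([13, 18]). *The congruences of a finite algebra with idempotent operations satisfying (1) form a meet-semidistributive lattice. That is, $\alpha\wedge\beta=\alpha\wedge\gamma$ implies $\alpha\wedge(\beta\vee\gamma)=\alpha\wedge\beta$.*

**Theorem 5 (Hull).** *Given the tables of $g$ and $h$, the stability system of Theorem 4 is effective.*

**Proof.** To compute $\mathrm{hull}_C(X)$, start with $K:=C$. As long as $K$ has a proper strong subuniverse that contains $X$, replace $K$ by it. There are fewer than $d$ replacements, and $K$ stays stable in $C$. By Theorem 4 the hull is stable in $K$. If it differs from $K$, then the first proper member of its chain allows another replacement. So the process ends at the hull.

It remains to find a replacement in polynomial time. Generated subuniverses of $K$ and $K^2$, and generated congruences of $K$, can be computed in time $d^{O(1)}$.

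The least central subuniverse containing $X$ is obtained by starting with $B:=X$, closing under $g,h$, and adding $c$ whenever $(c,c)\in T(B,c)$, until nothing changes.

The least dominant subuniverse $N$ is obtained by starting with $\mathrm{Max}(K)$, closing under $g,h$, and adding $\mathrm{Max}(\mathrm{Sg}\{b,c\})$ for $b\in N$ and $c\in K$, until nothing changes. This is correct by Lemma 8(ii). The least large subuniverse containing $X$ is $\mathrm{Sg}(N\cup X)$. These two closure procedures also test whether a simple quotient of $K$ is primitive.

For the fibres it suffices to list the maximal proper congruences of $K$. Compute an unrefinable chain of congruences $\alpha_0<\dots<\alpha_m$ from equality to $K^2$, so that $m<d$. For $\alpha_i$ one can take a minimal congruence generated by $\alpha_{i-1}$ and one new pair. By Fact 3 there is a largest congruence $\delta_i$ with $\delta_i\wedge\alpha_i=\alpha_{i-1}$. A pair belongs to $\delta_i$ iff the congruence that it generates together with $\alpha_{i-1}$ meets $\alpha_i$ in $\alpha_{i-1}$. So $\delta_i$ can be computed.

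Let $\theta$ be a maximal proper congruence, and take the least $i$ with $\alpha_i\not\le\theta$. Then $\theta\wedge\alpha_i=\alpha_{i-1}$. Hence $\theta\le\delta_i\ne K^2$, and so $\theta=\delta_i$. Thus every fibre is a class of some $\delta_i$ with primitive quotient, and we can try them all. □

**Proof of the Main Theorem.** Apply the Preparation Lemma 5. It rejects exactly the inputs that do not have bounded width with constants. For the others it provides a prepared algebra under which all constraints are invariant. By Theorems 4 and 5 this algebra has an effective stability system. So the family $\mathcal H(C)$ of Definition 4, which has at most $d^4$ members, can be computed in time $d^{O(1)}$.

Run `GCP` with this family. By Theorem 1 it takes time $e^{1+o(1)}d^{O(1)}$, forms $n\log n\cdot d^{O(1)}$ compositions, and preserves the solutions. If a domain becomes empty, there is no solution. Otherwise the result is arc consistent and $\mathcal H$-separated. By the Detection Theorem 3 it is stably consistent, and the Search Lemma 2 finds a solution in time $e\cdot d^{O(1)}$. □

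**Corollary 1 (Higher Arity).** *A CSP that has bounded width with constants, and has $e$ constraints of arity at most $r$ given as tables, can be solved deterministically in time $e^{1+o(1)}d^{O(r)}$.*

**Proof.** We use the usual encoding by hidden variables over $D^r$. Pad each constraint to arity $r$ by repeating a coordinate. Let the original variables range over the constant tuples. For each constraint, add a variable whose domain is its relation. Connect it to the $i$-th variable of that constraint by $\{(t,u)\mid t[i]=u[1]\}$.

The solutions of the two CSPs correspond. All $O(re)$ new constraints are closed under $g$ and $h$ acting coordinatewise, so the Main Theorem applies with $d^r$ values. □

## 8 Conclusions

For binary CSPs of bounded width with constants, almost all of the compositions performed by path consistency can be omitted. Arc consistency and $n\log n\cdot d^{O(1)}$ compositions suffice, and the right compositions can be found in time $e^{1+o(1)}d^{O(1)}$ without prior knowledge of the language.

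Two questions remain. First, the result is asymptotic. We made no attempt to lower the exponent of $d$, and the data structure of Fact 1 is not a practical one. It would be useful to know whether a smaller family $\mathcal H$ suffices, and whether `GCP` with a simpler method for strong components pays off as a propagator during search.

Second, we assumed that one pair of operations preserves all the relations. Path consistency also decides CSPs in which each variable has its own operations satisfying (1). In that setting the indicator problem of Lemma 5 grows with $n$, and we do not know whether the bound of the Main Theorem still holds.
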